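\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\labelenumi}{\alph{enumi})}

\begin{document}

\title{\textbf{Satterthwaite's Approximation at the True Degrees of Freedom Is Conservative for the Multivariate Behrens--Fisher Problem with Proportional Covariances}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Common tests for the multivariate Behrens--Fisher problem refer the statistic to a Hotelling distribution with Satterthwaite's degrees of freedom. This article determines the sign of the error in that approximation. For normal samples with proportional covariances and sizes larger than the dimension, we prove that the approximation, evaluated at the true variance ratio, is conservative in every dimension and at every level. Any excess Type I error therefore comes from estimating the degrees of freedom. The bound extends to all nonnegatively weighted sums of independent Wishart matrices with a common scale, whenever the approximating distribution exists. We also find the stochastically extreme weights with given degrees of freedom. The proofs rest on an exact double integral for the tail probability and on a comparison theorem that goes beyond majorization.

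\noindent\textbf{Keywords}: Behrens--Fisher problem; Elementary symmetric function; Satterthwaite approximation; Stochastic bound; Wishart distribution.
\end{abstract}

\section{Introduction}

The Behrens--Fisher problem asks for a test of the equality of two normal means when the two variances, or covariance matrices, are unknown and possibly different. The usual statistic standardizes the difference of the sample means by an unbiased estimate of its covariance. Its null distribution depends on the unknown parameters, and two ways of handling this dependence have a long history.

The first is approximation. \citet{satt} and \citet{welch} replaced the variance estimate by a scaled chi-square variable with the same first two moments. The multivariate tests of \citet{yao}, \citet{nel} and \citet{ky} likewise use a Hotelling distribution with $\nu$ degrees of freedom, and estimate $\nu$ from the data. Recently \citet{bailly1} and \citet{bailly2} used Stein's method to bound the size of the error in the underlying Wishart and gamma approximations.

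The second is to bound the null distribution. For univariate samples of sizes $m$ and $n$, \citet{hsu} and \citet{mickey} placed the two-sided tail between the Student tails with $\min\{m,n\}-1$ and $m+n-2$ degrees of freedom. \citet{eaton} proved the analogue in dimension two for proportional covariances, and \citet{qiu} stated it for every dimension. Such bounds come from majorization. They give a valid test, but ignore the variance ratio and can be far apart.

The simulations of \citet{qiu} lead to a question that connects the two approaches. With proportional covariances and small samples, some approximate tests rejected a true hypothesis at twice the nominal rate or more. Such tests make two approximations: they treat a sum of Wishart matrices as a single Wishart matrix, and they estimate $\nu$. Can the first step alone ever inflate the Type I error? We have not found this question treated in dimension greater than one. Majorization does not decide it, because two weight vectors with the same sum and the same $\nu$ are comparable only if one is a permutation of the other.

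We show that the answer is no. Under proportional covariances, with both sample sizes above the dimension, the Hotelling distribution with the true $\nu$ is a stochastic upper bound for the statistic. Since $\nu\ge\min\{m,n\}-1$, this implies the bound of Hsu's type and sharpens it at every variance ratio. We derive it from a general comparison principle for weighted Wishart denominators. Majorization is the second-order case of that principle, and the third-order case gives the best possible bounds for a given $\nu$.

Section \ref{sec:setting} sets up the problem and reviews what is known. Section \ref{sec:main} contains two lemmas and the three theorems that follow from them. Section \ref{sec:num} compares the old and new bounds numerically, and Section \ref{sec:disc} discusses the scope of the results. The lemmas are proved in the appendix.

\section{Weighted Wishart Quotients}\label{sec:setting}

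Consider independent samples of sizes $m$ and $n$ from the $p$-dimensional distributions $N(\mu_1,\Sigma_1)$ and $N(\mu_2,\Sigma_2)$, where
\begin{equation}\label{eq:prop}
\Sigma_1=\Sigma,\qquad \Sigma_2=k\Sigma,\qquad p<\min\{m,n\},
\end{equation}
with $\Sigma$ positive definite and $k>0$. In terms of the sample means and the unbiased sample covariance matrices, the statistic for $H_0:\mu_1=\mu_2$ is
\[
T^2=(\overline X-\overline Y)^\T(m^{-1}S_1+n^{-1}S_2)^{-1}(\overline X-\overline Y).
\]

Let $Z,U_1,\ldots,U_N$ be independent $N(0,I_p)$ vectors. A \emph{weight vector} is a vector $\psi\in[0,\infty)^N$ with at least $p$ positive entries, and its quotient is
\[
Q_\psi=Z^\T\Big(\sum_{i=1}^N\psi_iU_iU_i^\T\Big)^{-1}Z .
\]
Put $\lambda=m^{-1}/(m^{-1}+kn^{-1})$. Standardizing by the covariance of $\overline X-\overline Y$ shows \citep{eaton} that under $H_0$,
\begin{equation}\label{eq:bf}
T^2\overset{d}{=}Q_\psi,\qquad
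\psi=\Big(\underbrace{\tfrac{\lambda}{m-1},\ldots,\tfrac{\lambda}{m-1}}_{m-1},\ \underbrace{\tfrac{1-\lambda}{n-1},\ldots,\tfrac{1-\lambda}{n-1}}_{n-1}\Big).
\end{equation}

For real $\nu>p-1$, Hotelling's variable $T^2_{p,\nu}$ is the ratio $\nu\chi^2_p/\chi^2_{\nu-p+1}$ with independent numerator and denominator. Its distribution function is
\[
H_{p,\nu}(t)=F_{p,\nu-p+1}\Big(\frac{\nu-p+1}{p\nu}\,t\Big),
\]
where $F_{p,\nu-p+1}$ is the $F$ distribution function with the indicated degrees of freedom. When $\sum\psi_i=1$, Satterthwaite's approximation replaces $Q_\psi$ by $T^2_{p,\nu}$ with $\nu=1/\sum\psi_i^2$. For the weights (\ref{eq:bf}) this is
\begin{equation}\label{eq:nu}
\nu(k)=\Big\{\frac{\lambda^2}{m-1}+\frac{(1-\lambda)^2}{n-1}\Big\}^{-1}.
\end{equation}
Under (\ref{eq:prop}), the formulas of \citet{yao}, \citet{nel} and \citet{ky} all reduce to (\ref{eq:nu}) when $S_1,S_2$ are replaced by $\Sigma_1,\Sigma_2$.

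Write $e_l(\psi)$ for the elementary symmetric functions of the weights, and set
\[
P_\psi(u)=\prod_{i=1}^N(1+\psi_iu)=\sum_l e_l(\psi)u^l,\qquad B_\nu(u)=(1+u/\nu)^\nu .
\]
The case $p=1$ is elementary, and we claim no novelty for it. The formula of \citet{craig}, $\pr(\chi^2_1>c)=(2/\pi)\int_0^{\pi/2}\exp\{-c/(2\sin^2\varphi)\}\dd\varphi$, and the substitution $a=t/\sin^2\varphi$ give $\pr(Q_\psi>t)=J_1(P_\psi;t)$ and $\pr(T^2_{1,\nu}>t)=J_1(B_\nu;t)$, where
\begin{equation}\label{eq:J1}
J_1(P;t)=\frac1\pi\int_t^\infty\Big\{\frac{tP(0)}{(a-t)P(a)}\Big\}^{1/2}\frac{\mathrm{d}a}{a}.
\end{equation}
Jensen's inequality for the convex function $z\mapsto z^{-1}\log(1+uz)$ gives $P_\psi\ge B_\nu$, so the approximation is conservative. For $p\ge2$ the denominator is a matrix and this argument is not available.

Nor can one rely on concavity of $M\mapsto\pr(Z^\T M^{-1}Z\le t)$, which is asserted in Lemma 2 of \citet{qiu}. That assertion fails for $p\ge3$: at $M=cI_p$ the probability is $\pr(\chi^2_p\le ct)$, which is strictly convex in $c$ when $ct<p-2$. We therefore use none of the results of that article. Its bounds for $T^2$ are nevertheless correct, and follow from Theorem \ref{thm:bf} below.

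\section{Main Results}\label{sec:main}

The plan is to extend (\ref{eq:J1}) to every dimension and then to vary the function $P$, which need not correspond to any weights along the way. We work in the following convex class. It contains $P_\psi$ for every weight vector, and $B_\nu$ for $\nu>p-1$.

\begin{defn}
A function $P$ on $[0,\infty)$ is \emph{admissible} if it is the sum of a polynomial with nonnegative coefficients and finitely many terms $c(1+du)^\kappa$ with $c,d>0$ and $\kappa>p-1$, and if $P^{(j)}(0)>0$ for $j=0,\ldots,p$.
\end{defn}

\begin{defn}\label{def:J}
Let $p\ge2$, $t>0$, and let $P$ be admissible. Put
\[
f(u)=u^{1-p}P(u),\qquad f_-(u)=u^{1-p}\sum_{l=0}^{p-2}\frac{P^{(l)}(0)}{l!}u^l,\qquad f_+=f-f_-,\qquad g=f^{-1/2},
\]
so that $f_-$ is the principal part of $f$ at zero. For $0<b<t<a$, write
\[
x=a-t,\qquad y=t-b,\qquad w=\frac{1}{(a-b)\sqrt{xy}},\qquad \sigma=f_+(b)+f_-(a),
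\]
and define
\begin{equation}\label{eq:J}
J_p(P;t)=\frac1{2\pi}\int_t^\infty\!\!\int_0^t w\,g(a)g(b)\Big[y\Big\{f_+'(b)-\sigma\frac{f'(b)}{f(b)}\Big\}-xf_-'(a)\Big]\dd b\dd a .
\end{equation}
\end{defn}

The appendix shows that the integrand is positive and integrable, and proves the next two lemmas. The first identifies $J_p$ as a tail probability.

\begin{lem}\label{lem:rep}
For every $p\ge1$ and $t>0$,
\begin{enumerate}
\item $\pr(Q_\psi>t)=J_p(P_\psi;t)$ for every weight vector $\psi$, and
\item $\pr(T^2_{p,\nu}>t)=J_p(B_\nu;t)$ for every real $\nu>p-1$.
\end{enumerate}
\end{lem}

The second lemma, from which all our inequalities come, says when $J_p$ decreases.

\begin{lem}\label{lem:mono}
Let $P_0$ and $P_1$ be admissible and not proportional, and let $t>0$. Then $J_p(P_1;t)<J_p(P_0;t)$ under either of the following conditions.
\begin{enumerate}
\item On $[0,\infty)$, the ratio $P_1^{(j)}/P_0^{(j)}$ is nondecreasing for $j=0,\ldots,p-1$, and $P_0^{(p+1)}$ and $P_1^{(p+1)}$ are nonnegative.
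\item $(u-t)\{P_1(u)-P_0(u)\}\ge0$ for all $u\ge0$, and $P_1(u)-P_0(u)=O(u^{p-1})$ as $u\to0$.
\end{enumerate}
\end{lem}

We write $A\preceq_{st}B$ if $\pr(A>t)\le\pr(B>t)$ for all $t$. The lemmas give the following comparison of two quotients.

\begin{thm}\label{thm:comp}
Let $\psi$ and $\eta$ be weight vectors. Each of the following conditions implies $Q_\psi\preceq_{st}Q_\eta$.
\begin{enumerate}
\item $P_\psi^{(j)}/P_\eta^{(j)}$ is nondecreasing on $[0,\infty)$ for $j=0,\ldots,p-1$.
\item $e_l(\psi)e_{l'}(\eta)\ge e_{l'}(\psi)e_l(\eta)$ whenever $l>l'\ge0$.
\item $\psi$ and $\eta$ agree outside a set $I$ of $r\ge1$ coordinates, and
\[
\sum_{i\in I}\psi_i^j=\sum_{i\in I}\eta_i^j\quad(j=1,\ldots,r-1),\qquad\prod_{i\in I}\psi_i\ge\prod_{i\in I}\eta_i .
\]
\end{enumerate}
The inequality between the tails is strict at every $t>0$, unless $\psi$ and $\eta$ have the same positive entries up to order.
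\end{thm}

\begin{proof}
Under a), the conclusion is Lemma \ref{lem:rep}a) combined with Lemma \ref{lem:mono}a). For polynomials $P_1=\sum c_lu^l$ and $P_0=\sum d_lu^l$ we have
\begin{equation}\label{eq:wr}
P_1^{(j+1)}P_0^{(j)}-P_1^{(j)}P_0^{(j+1)}=\sum_{l>l'\ge j}\frac{l!\,l'!\,(l-l')}{(l-j)!\,(l'-j)!}\,(c_ld_{l'}-c_{l'}d_l)\,u^{l+l'-2j-1},
\end{equation}
so b) implies a).

Assume c). Write $\prod_{i\notin I}(1+\eta_iu)=\sum q_lu^l$, with $q_l=0$ for $l<0$, and $\prod_{i\in I}(1+\eta_iu)=\sum_{i=0}^r\gamma_iu^i$. By Newton's identities, $P_\psi-P_\eta=\varepsilon u^r\sum q_lu^l$ for some $\varepsilon\ge0$. Hence, for $l>l'$,
\[
e_l(\psi)e_{l'}(\eta)-e_{l'}(\psi)e_l(\eta)=\varepsilon\sum_{i=0}^r\gamma_i\,(q_{l-r}q_{l'-i}-q_{l'-r}q_{l-i}).
\]
The indices $l-r$ and $l'-i$ lie between $l'-r$ and $l-i$, and the two pairs have the same sum. The sequence $(q_l)$ has no internal zeros and is log-concave by Newton's inequalities. Every term is therefore nonnegative, and b) holds.
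\end{proof}

If $\psi$ is majorized by $\eta$, it is reached from $\eta$ by finitely many transfers, each of which brings two entries closer and keeps their sum \citep[Lemma 2.B.1]{moa}. So the case $r=2$ of c) says that majorization orders the quotients. The case $r=3$ compares weights with the same Satterthwaite degrees of freedom, and it supplies the first two inequalities of our main result.

\begin{thm}\label{thm:satt}
Let $\psi\in[0,\infty)^N$ satisfy $\sum\psi_i=1$ and $\nu=1/\sum\psi_i^2>p-1$. Let
\[
\psi_*=(c,d,\ldots,d),\quad c\ge d\ge0,\qquad\qquad \psi^*=(c',\ldots,c',d',0,\ldots,0),\quad c'\ge d'>0,
\]
be the vectors of these forms in $\mathbb{R}^N$ with the same sum and the same sum of squares as $\psi$. Then
\begin{equation}\label{eq:chain}
Q_{\psi_*}\preceq_{st}Q_\psi\preceq_{st}Q_{\psi^*}\preceq_{st}T^2_{p,\nu}.
\end{equation}
Moreover, $\pr(Q_\psi\le t)>H_{p,\nu}(t)$ for all $t>0$, unless the positive entries of $\psi$ are all equal, in which case $Q_\psi\overset{d}{=}T^2_{p,\nu}$.
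\end{thm}

\begin{proof}
By the Cauchy--Schwarz inequality $\psi$ has at least $\nu$ positive entries, so it is a weight vector. We first compare $Q_\psi$ with $T^2_{p,\nu}$. Let $e_l=e_l(\psi)$, and let $\psi^{[i]}$ be $\psi$ with its $i$th entry removed. For $l\ge1$,
\[
le_l=\sum_i\psi_i\,e_{l-1}(\psi^{[i]}),\qquad e_l-(l+1)e_{l+1}=\sum_i\psi_i^2\,e_{l-1}(\psi^{[i]}).
\]
The numbers $\psi_i$ and $e_{l-1}(\psi^{[i]})$ are oppositely ordered. By Chebyshev's sum inequality with probabilities $\psi_i$, the second sum is at most $\nu^{-1}$ times the first. Thus
\begin{equation}\label{eq:mm}
(l+1)e_{l+1}\ge(1-l/\nu)e_l,\qquad l\ge0,
\end{equation}
the case $l=0$ being trivial. This is the clique inequality of \citet{moon} for complete multipartite graphs.

Suppose that $\nu\ge p$, so that $B_\nu^{(p+1)}\ge0$. By (\ref{eq:mm}), the polynomial $(1+u/\nu)P_\psi'-P_\psi$ has nonnegative coefficients. Differentiating it $j$ times gives
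\[
(\nu+u)P_\psi^{(j+1)}(u)\ge(\nu-j)P_\psi^{(j)}(u),\qquad u\ge0 .
\]
For $B_\nu$ the same relation holds with equality. Hence $P_\psi^{(j)}/B_\nu^{(j)}$ is nondecreasing for $j\le p-1$, and Lemma \ref{lem:mono}a) gives $J_p(P_\psi;t)<J_p(B_\nu;t)$ unless $P_\psi=B_\nu$. The exception occurs exactly when the positive weights are equal.

Suppose that $p-1<\nu<p$. Write $B_\nu(u)=\sum_{l<p}d_lu^l+u^p\phi(u)$, where $d_l=\binom{\nu}{l}\nu^{-l}$. Since $B_\nu^{(p)}$ is positive and strictly decreasing, so is $\phi$, and $\phi(0)=d_p$. Fix $t$ and let $\tilde P(u)=\sum_{l<p}d_lu^l+\phi(t)u^p$. The difference $\tilde P-B_\nu=u^p\{\phi(t)-\phi(u)\}$ has the sign of $u-t$, so $J_p(\tilde P;t)<J_p(B_\nu;t)$ by Lemma \ref{lem:mono}b). Next, (\ref{eq:mm}) says that $e_{l+1}/e_l\ge d_{l+1}/d_l$ for $l<p$, and we have $\phi(t)<d_p$. All terms of (\ref{eq:wr}) are therefore nonnegative for $P_1=P_\psi$ and $P_0=\tilde P$, and Lemma \ref{lem:mono}a) gives $J_p(P_\psi;t)\le J_p(\tilde P;t)$.

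By Lemma \ref{lem:rep}, this proves the last sentence of the theorem. Applied to $\psi^*$, it also gives the last inequality in (\ref{eq:chain}).

For the other two inequalities, fix $t>0$. The function $\eta\mapsto\pr(Q_\eta>t)$ is continuous on the compact set of $\eta\in[0,\infty)^N$ with $\sum\eta_i=1$ and $\sum\eta_i^2=1/\nu$, so it attains its extremes. Take any three entries $z_1\ge z_2\ge z_3$ of $\eta$, and perturb the constant term of the cubic that has them as roots. This preserves their sum and their sum of squares. If $z_2>z_3$, their product can be increased with the roots staying real and nonnegative. If $z_1>z_2$ and $z_3>0$, it can be decreased.

By Theorem \ref{thm:comp}c), the first change strictly lowers the tail probability and the second strictly raises it. So at a minimum all entries but the largest are equal, and at a maximum all positive entries but the smallest are equal. Among vectors of either form with sum one, the sum of squares is strictly increasing in the largest entry. Up to order, the extremes are therefore attained at $\psi_*$ and $\psi^*$, whatever the value of $t$.
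\end{proof}

The bounds $Q_{\psi_*}$ and $Q_{\psi^*}$ are attained, so they are the best possible in terms of $N$ and $\nu$. The Hotelling bound coincides with $Q_{\psi^*}$ when $\nu$ is an integer. The same two forms of vector are extremal for entropy at a given sum of squares \citep{ht}, and monotonicity in the elementary symmetric functions was studied for entropies by \citet{jm}.

We also note that $H_{p,\nu}(t)$ is strictly increasing in real $\nu\ge p$. This follows from Lemmas \ref{lem:rep}b) and \ref{lem:mono}a), because $B_\nu^{(j+1)}/B_\nu^{(j)}=(\nu-j)/(\nu+u)$ is nondecreasing in $\nu$. For the two-sample problem we obtain the following.

\begin{thm}\label{thm:bf}
Assume $H_0$ and (\ref{eq:prop}), and let $\nu(k)$ be given by (\ref{eq:nu}). For every $t>0$,
\[
H_{p,\min\{m,n\}-1}(t)<H_{p,\nu(k)}(t)\le\pr(T^2\le t)\le H_{p,m+n-2}(t).
\]
The last two inequalities are equalities if $\lambda=(m-1)/(m+n-2)$, and are strict otherwise.
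\end{thm}

\begin{proof}
The weights (\ref{eq:bf}) satisfy $\sum\psi_i^2\le\max_i\psi_i<1/(\min\{m,n\}-1)$. Hence $\nu(k)>\min\{m,n\}-1\ge p$, which gives the first inequality. The second is Theorem \ref{thm:satt}. The third follows from Theorem \ref{thm:comp}, since $\psi$ majorizes the vector of $m+n-2$ equal weights. The entries of $\psi$ are all equal exactly when $\lambda=(m-1)/(m+n-2)$.
\end{proof}

The bound can be used when $k$ is unknown, by the device of \citet{berger}. Let $\mathcal I$ be a confidence interval for $k$ with coverage at least $1-\beta$, obtained for example from the pivot $k^{-p}\det S_2/\det S_1$. If $k$ is known to lie in a fixed interval, one may take $\beta=0$. Set
\[
\hat\nu=\inf_{k'\in\mathcal I}\nu(k'),\qquad \textsc{pval}=\beta+1-H_{p,\hat\nu}(T^2).
\]
When $k\in\mathcal I$ we have $\textsc{pval}\ge\beta+1-H_{p,\nu(k)}(T^2)$. Under the assumptions of Theorem \ref{thm:bf}, it follows that $\pr(\textsc{pval}\le\alpha)\le\beta+(\alpha-\beta)=\alpha$ for $\alpha\ge\beta$. For $\alpha<\beta$ the probability is zero.

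\section{Numerical Illustration}\label{sec:num}

The bounds need only $F$ tables, so no simulation is involved in this section. We take $p=5$, $m=10$ and $n=50$, which is one of the designs of \citet{qiu}, with their five values of $k$. The bounds with $58$ and $9$ degrees of freedom place the upper $5\%$ point of $T^2$ between $12.8$ and $45.5$ for every $k$. Table \ref{tab} gives the upper limit from Theorem \ref{thm:bf}, with $\nu(k)$ rounded down to an integer.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$k$ & 0.01 & 0.1 & 1 & 10 & 100\\
\hline
$\nu(k)$ & 9.04 & 9.36 & 12.87 & 46.69 & 53.30\\
Limit from $\min\{m,n\}-1$ & 45.5 & 45.5 & 45.5 & 45.5 & 45.5\\
Limit from $\lfloor\nu(k)\rfloor$ & 45.5 & 45.5 & 27.7 & 13.4 & 13.1\\
\hline
\end{tabular}
\caption{\label{tab}Upper limits for the $0.95$ quantile of $T^2$ under $H_0$, rounded up to one decimal.}
\end{table}

Little can be gained when the smaller sample carries almost all of the variance. At $k=10$ and $k=100$, however, the quantile is now determined to within $5\%$, whereas the earlier bounds left a factor of about $3.5$.

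\section{Discussion and Conclusion}\label{sec:disc}

Under (\ref{eq:prop}), Satterthwaite's approximation with the true degrees of freedom never understates a tail probability of $T^2$. The tests of \citet{yao}, \citet{nel} and \citet{ky} would thus keep their level in this model if $\nu$ were known, and any excess they show is due to its estimation. Our results do not make the tests with estimated $\nu$ valid.

By truncation, the bound $Q_\psi\preceq_{st}T^2_{p,\nu}$ extends to infinite sequences of nonnegative weights with sum one and $\nu>p-1$. Up to scale, such quotients arise as fixed-bandwidth-ratio limits of autocorrelation robust Wald statistics with positive semidefinite kernels \citep{kv}. The Hotelling distribution then gives conservative critical values for the limit.

Proportionality cannot simply be dropped. Let $p=2$, $m=n\ge4$, $\Sigma_1=\mathrm{diag}(1,\varepsilon)$ and $\Sigma_2=\mathrm{diag}(\varepsilon,1)$. At $\varepsilon=0$, $T^2$ is a sum of two independent squared Student variables, with a tail of order $t^{-(m-1)/2}$. The population degrees of freedom of \citet{nel} and \citet{ky} are $\nu=3(m-1)/2$, and the tail of $T^2_{2,\nu}$ has the smaller order $t^{-(\nu-1)/2}$. Their approximation is thus liberal at some large $t$, and by continuity it stays so for small $\varepsilon>0$. We do not know the largest degrees of freedom that are conservative for a given pair $(\Sigma_1,\Sigma_2)$.

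\appendix
\section{Appendix}

\subsection{Properties of the kernel}

We use the notation of Definition \ref{def:J}, with $p\ge2$. Double integrals in $(a,b)$ are over $0<b<t<a$. The form of the kernel was suggested by the twofold integrals that the supersymmetry method gives for real Wishart matrices \citep{rkg}, but the proofs do not use that method.

If $P$ is admissible, then $P^{(j)}>0$ on $[0,\infty)$ for $j\le p$, and $uP'/P$ is bounded. The function $f_-$ is positive and convex, with $f_-'<0$. Taylor's formula gives
\[
f_+(u)=\frac1{(p-2)!}\int_0^1(1-s)^{p-2}P^{(p-1)}(su)\dd s .
\]
So $f_+>0$ and $f_+'>0$, and $f_+$ is convex if $P^{(p+1)}\ge0$. It follows that $g\le f_+(0)^{-1/2}$ and $0<\sigma\le\min\{f(a),f(b)\}$.

Put $\rho=(y-x)/(x+y)$. Differentiation shows that
\begin{equation}\label{eq:rho}
2\,\partial_a(xw)=2\,\partial_b(yw)=\rho w .
\end{equation}
Let $h$ be $u^{1-p}$ times a smooth function on $[0,\infty)$. Write $h_-$ for its principal part at zero and $h_+=h-h_-$, and define
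\[
L_ah=w\{xh'(a)+\rho h(a)\},\qquad L_bh=w\{yh'(b)+\rho h(b)\},\qquad Kh=L_ah_-+L_bh_+ .
\]
With $\bar h=\{h(a)-h(b)\}/(a-b)$, we have
\begin{equation}\label{eq:convex}
L_ah-L_bh=w\big[x\{h'(a)-\bar h\}+y\{\bar h-h'(b)\}\big].
\end{equation}
This is nonnegative for convex $h$, and zero for affine $h$.

Let $G_1$ be bounded on $[t,\infty)$, and let $G_2$ be $u^{(p-1)/2}$ times a smooth function on $[0,t]$. Define
\[
\mathcal T(G_1,G_2,h)=\iint wG_1(a)\big[yG_2(b)h_+'(b)+2yG_2'(b)\{h_+(b)+h_-(a)\}-xG_2(b)h_-'(a)\big]\dd b\dd a .
\]
Since $G_2'(b)=O(b^{-1/2})$ and $h_-'(a)=O(a^{-2})$, the integrand is bounded by a multiple of the integrable function
\begin{equation}\label{eq:dom}
b^{-1/2}w\min\{x+y,1\}\le(bxy)^{-1/2}\min\{1,1/x\}.
\end{equation}
For fixed $a$, the product $ywG_2$ vanishes at $b=0$ and at $b=t$. Integration by parts in $b$, using (\ref{eq:rho}), gives
\begin{equation}\label{eq:iter}
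\mathcal T(G_1,G_2,h)=-\int_t^\infty G_1(a)\Big\{\int_0^tG_2(b)\,Kh\dd b\Big\}\dd a .
\end{equation}
Since $2g'=-gf'/f$, we have $2\pi J_p(P;t)=\mathcal T(g,g,f)$. In particular (\ref{eq:J}) converges absolutely. From (\ref{eq:J}) we also see that $J_p(cP;t)=J_p(P;t)$ and $J_p(P(c\,\cdot);t)=J_p(P;ct)$ for $c>0$.

Finally, integrating by parts in $b$ and in $a$ respectively gives
\begin{align}
\int_0^tg(b)\,Kf\dd b&=-\int_0^twg(b)\Big[y\Big\{\Big(1-\frac{\sigma}{f(b)}\Big)f_+'(b)-\frac{\sigma f_-'(b)}{f(b)}\Big\}-xf_-'(a)\Big]\dd b<0,\label{eq:sb}\\
\int_t^\infty g(a)\,Kf\dd a&=\int_t^\infty wg(a)\Big[x\Big\{\frac{\sigma f_+'(a)}{f(a)}-\Big(1-\frac{\sigma}{f(a)}\Big)f_-'(a)\Big\}+yf_+'(b)\Big]\dd a>0.\label{eq:sa}
\end{align}
In (\ref{eq:sa}) there are no boundary terms, because $g\sigma$ is bounded and $xw\to0$ at both ends. The signs follow from $f_+'>0>f_-'$ and the bounds on $\sigma$. The bracket in (\ref{eq:sb}) is the one in (\ref{eq:J}), so the integrand of $J_p$ is positive.

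\subsection{Proof of Lemma \ref{lem:rep}}

\begin{proof}
The case $p=1$ was treated in Section \ref{sec:setting}. In dimension zero, define $J_0$ and both tail probabilities to be zero. It suffices to show that for $p\ge2$ the two sides of each identity change by the same amount from dimension $p-2$ to dimension $p$.

\emph{Step 1: the increment of $J_p$.} By (\ref{eq:iter}),
\[
2\pi J_p=-\int_t^\infty g(a)\Big\{\int_0^tg(b)\,Kf\dd b\Big\}\dd a .
\]
This formula also holds in dimensions $0$ and $1$. There $f_-=0$, so $g(b)Kf=2\partial_b\{yw\sqrt{f(b)}\}$. The inner integral is thus $-2\{tf(0)/x\}^{1/2}/a$, which gives $0$ for $f=uP$ and (\ref{eq:J1}) for $f=P$.

Let $p\ge2$. Passing to dimension $p-2$ replaces $f$ by $u^2f$ and $g$ by $g/u$. The function $u^2f_-$ differs from $(u^2f)_-$ by an affine function, so $K(u^2f)=L_a(u^2f_-)+L_b(u^2f_+)$ by (\ref{eq:convex}). The definitions of $L_a$ and $L_b$ give
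\[
L_a(u^2h)-ab\,L_ah=\frac{a\,\partial_a\{xh(a)\}}{\sqrt{xy}},\qquad
L_b(u^2h)-ab\,L_bh=-\frac{b\,\partial_b\{yh(b)\}}{\sqrt{xy}} .
\]
Consequently
\[
2\pi(J_p-J_{p-2})=\iint\frac{g(a)g(b)}{ab\sqrt{xy}}\big[a\,\partial_a\{xf_-(a)\}-b\,\partial_b\{yf_+(b)\}\big]\dd b\dd a,
\]
and each of the two terms is a product of absolutely convergent single integrals. With $\theta=f_+/f$ we have, in the variables $a$ and $b$ respectively,
\[
\frac{g}{\sqrt x}\,\partial_a(xf_-)=\theta'\sqrt{xf}+2\partial_a(\sqrt x\,gf_-),\qquad
-\frac{g}{\sqrt y}\,\partial_b(yf_+)=\theta'\sqrt{yf}-2\partial_b(\sqrt y\,gf_+).
\]
The last term of each identity integrates to zero, because $f_-(a)=O(1/a)$ and $g(0)=0$. Let $R$ be the Taylor polynomial of $P$ of degree $p-2$, and put $\Xi=uf\theta'=u^{2-p}(RP'/P-R')$. Then
\[
2\pi(J_p-J_{p-2})=\iint\frac{(ab)^{(p-3)/2}\{x\,\Xi(a)+y\,\Xi(b)\}}{\{xyP(a)P(b)\}^{1/2}}\dd b\dd a .
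\]

Now substitute $s=xy/t$ and $v=ab$. This is a bijection onto $(0,\infty)^2$: the numbers $a,b$ are the roots of $z^2-(t+s+v/t)z+v$, which is positive at $0$ and negative at $t$. Its Jacobian is $a-b$. For $z\ge0$, put
\[
\Lambda(z)=(1+az)(1+bz)=1+(t+s+v/t)z+vz^2,
\]
and note that $x/(1+az)+y/(1+bz)=(a-b)(1+tz)/\Lambda(z)$. So if $\Xi(u)=\sum_ic_i/(1+z_iu)$, then
\begin{equation}\label{eq:inc}
J_p-J_{p-2}=\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty\frac{v^{(p-3)/2}}{\{tsP(a)P(b)\}^{1/2}}\sum_i\frac{c_i(1+tz_i)}{\Lambda(z_i)}\dd s\dd v .
\end{equation}

\emph{Step 2: part a).} Discard the zero weights, so that all $\psi_i>0$ and $N\ge p$. Let $R_i=\sum_{l\le p-3}e_l(\psi^{[i]})u^l$. For $P=P_\psi$ we have $R'=\sum_i\psi_iR_i$ and $R=(1+\psi_iu)R_i+e_{p-2}(\psi^{[i]})u^{p-2}$. Hence (\ref{eq:inc}) holds with
\begin{equation}\label{eq:ci}
z_i=\psi_i,\qquad c_i=\psi_i\,e_{p-2}(\psi^{[i]}),\qquad P(a)P(b)=\prod_i\Lambda(\psi_i).
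\end{equation}

For the probabilities we use two standard facts about a closed convex cone $\mathcal C\subset\mathbb R^{N+1}$ that is not a subspace. First, the squared distance from a standard normal vector to $\mathcal C$ is distributed as a mixture of the laws $\chi^2_j$, $0\le j\le N+1$, whose weight $\omega_j$ is the conic intrinsic volume of index $N+1-j$ \citep{mccoy}. Second, by the conic Crofton formula, a uniformly random subspace of dimension $p$ meets $\mathcal C\setminus\{0\}$ with probability $2(\omega_{p-1}+\omega_{p-3}+\cdots)$; see \citet[Section 6.5]{sw} or \citet{almt}.

For $\xi\in\mathbb R^N$ let $A_1=\sum\psi_i\xi_i^2$ and $A_2=\sum\psi_i^2\xi_i^2$, and take $\mathcal C=\{(\xi_0,\xi):\xi_0\ge(tA_1)^{1/2}\}$. We have $Q_\psi\ge t$ if and only if $(Z^\T\zeta)^2\ge t\sum\psi_i(U_i^\T\zeta)^2$ for some $\zeta\ne0$. This says that the column space of the matrix with rows $Z^\T,U_1^\T,\ldots,U_N^\T$ meets $\mathcal C\setminus\{0\}$. That space is uniformly distributed, so the increment of $\pr(Q_\psi>t)$ is $2\omega_{p-1}$.

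We compute $\omega_{p-1}$ by the tube method, as in \citet{tk}. Points of $\mathcal C$ contribute only to $\omega_0$, and points whose nearest point in $\mathcal C$ is the apex contribute only to $\omega_{N+1}$. Every other point is uniquely of the form
\[
(\xi_0,\xi)+\mu\,(-\xi_0/t,\ \Psi\xi),\qquad \xi\ne0,\quad\xi_0=(tA_1)^{1/2},\quad\mu>0,
\]
where $\Psi=\mathrm{diag}(\psi)$. The two summands are orthogonal, and the squared distance to $\mathcal C$ is $\mu^2(A_1/t+A_2)$. Taking the Schur complement of the block $I+\mu\Psi$, the absolute Jacobian of this parametrization by $(\mu,\xi)$ is
\[
\frac{P_\psi(\mu)}{\xi_0}\Big\{A_1+(t-\mu)\sum_i\frac{\psi_i^2\xi_i^2}{1+\mu\psi_i}\Big\}
=\frac1{\xi_0}\sum_{l=0}^{N-1}\mu^l\sum_i\psi_i(1+t\psi_i)e_l(\psi^{[i]})\xi_i^2 .
\]
For fixed $\xi$, the term in $\mu^l$ gives the squared distance a multiple of the $\chi^2_{l+1}$ law. These laws are linearly independent, so with $\xi\sim N(0,I_N)$ and $v=\mu^2$,
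\[
2\omega_{p-1}=E\Big[\frac{e^{-tA_1/2}}{(2\pi tA_1)^{1/2}}\sum_ic_i(1+t\psi_i)\xi_i^2\int_0^\infty v^{(p-3)/2}e^{-v(A_1/t+A_2)/2}\dd v\Big].
\]
Insert $A_1^{-1/2}=(2\pi)^{-1/2}\int_0^\infty s^{-1/2}e^{-sA_1/2}\dd s$; \citet{gsz} use the same device for ellipsoids. All terms are nonnegative, and
\[
E\big[\xi_i^2e^{-\{(t+s+v/t)A_1+vA_2\}/2}\big]=\Lambda(\psi_i)^{-1}\prod_j\Lambda(\psi_j)^{-1/2}.
\]
Thus $2\omega_{p-1}$ equals (\ref{eq:inc}) with the values (\ref{eq:ci}), which proves a).

\emph{Step 3: part b).} By scaling, it suffices to show that for $P=(1+u)^\nu$ the function $J_p(P;t)$ is the tail of $\chi^2_p/\chi^2_{\nu-p+1}$. This ratio has density
\[
\delta_p(t)=\frac{\Gamma(\frac{\nu+1}2)}{\Gamma(\frac p2)\Gamma(\frac{\nu-p+1}2)}\,t^{p/2-1}(1+t)^{-(\nu+1)/2},
\]
and we set $\delta_0=0$. Here $\nu R-(1+u)R'=c_1u^{p-2}$ with $c_1=\nu\binom{\nu-1}{p-2}$, so $\Xi=c_1/(1+u)$. Also $P(a)P(b)=\Lambda(1)^\nu$ and $\Lambda(1)=(1+t)(1+v/t)+s$. After rescaling $s$ by $1+t$ and $v$ by $t$, (\ref{eq:inc}) is a Dirichlet integral, and
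\begin{align*}
J_p-J_{p-2}&=\frac{c_1\,\Gamma(\frac12)\Gamma(\frac{p-1}2)\Gamma(\frac{\nu-p+2}2)}{2\pi\,\Gamma(\frac\nu2+1)}\,t^{p/2-1}(1+t)^{(1-\nu)/2}\\
&=\frac{\Gamma(\frac{\nu+1}2)}{\Gamma(\frac p2)\Gamma(\frac{\nu-p+3}2)}\,t^{p/2-1}(1+t)^{(1-\nu)/2}
\end{align*}
by the duplication formula. The last expression has derivative $\delta_{p-2}-\delta_p$, and it tends to zero as $t\to\infty$ because $\nu>p-1$. It is therefore the difference of the two tails, which proves b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:mono}}

\begin{proof}
Under b) we have $P_1(t)=P_0(t)$, and under a) we arrange this by multiplying $P_1$ by a constant. Let $D=P_1-P_0$. In both cases $(u-t)D(u)\ge0$, and $D$ is analytic and not identically zero. For $p=1$ the result is now immediate from (\ref{eq:J1}), so let $p\ge2$.

\emph{Step 1: splitting the difference.} Put $V=D/(u-t)$. Let $V_2$ be its Taylor polynomial of degree $p-2$ at zero, and let $V_1=V-V_2$. We claim that $V_1\ge0$ and $V_2\ge0$ on $[0,\infty)$. Under b) this is clear, and $V_2=0$.

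Under a) it suffices to show that $V^{(j)}\ge0$ for $j\le p-1$. Let $r_j=P_1^{(j)}/P_0^{(j)}$, so that $D^{(j)}$ has the sign of $r_j-1$. Since $r_j'=(r_{j+1}-r_j)P_0^{(j+1)}/P_0^{(j)}$, we have $r_0\le r_1\le\cdots\le r_p$ everywhere. For $u\ne t$,
\[
V^{(j)}(u)=\int_0^1s^jD^{(j+1)}\big(t+s(u-t)\big)\dd s=-\sum_{i=0}^j\frac{j!}{i!}\,\frac{D^{(i)}(u)}{(t-u)^{j-i+1}} .
\]
If $u>t$, then $r_{j+1}\ge r_0\ge1$ on $[t,u]$, and the integral is nonnegative. If $u<t$ and $r_j(u)\ge1$, then $r_{j+1}\ge r_j\ge1$ on $[u,t]$, and the integral is again nonnegative. If $u<t$ and $r_j(u)<1$, then $D^{(i)}(u)<0$ for all $i\le j$, and the last expression is positive. This proves the claim.

Set $h_i=(u-t)u^{1-p}V_i$ for $i=1,2$, and $h=h_1+h_2=u^{1-p}D$. Both functions satisfy $(u-t)h_i\ge0$. Moreover $h_1$ is smooth at zero, while $h_2$ is a polynomial in $1/u$. Since $L_a$ and $L_b$ agree on constants,
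\begin{equation}\label{eq:Kh}
Kh_1=L_bh_1,\qquad Kh_2=L_ah_2 .
\end{equation}

\emph{Step 2: differentiating along a segment.} Let $P_\tau=P_0+\tau D$ for $0\le\tau\le1$, and let $f$ and $g$ now refer to $P_\tau$. Then $\partial_\tau f=h$ and $\partial_\tau g=-gh/(2f)$, with $|h/f|\le1/\min\{\tau,1-\tau\}$. By dominated convergence with (\ref{eq:dom}), $2\pi J_p(P_\tau;t)=\mathcal T(g,g,f)$ is continuous on $[0,1]$. For the same reason it is differentiable on $(0,1)$, with derivative
\[
\mathcal T(\partial_\tau g,g,f)+\mathcal T(g,\partial_\tau g,f)+\mathcal T(g,g,h).
\]
Fix $\tau\in(0,1)$. By (\ref{eq:iter}), the derivative equals $\Delta_1+\Delta_2$, where
\[
\Delta_i=\iint g(a)g(b)\Big[\Big\{\frac{h_i(a)}{2f(a)}+\frac{h_i(b)}{2f(b)}\Big\}Kf-Kh_i\Big]\dd b\dd a .
\]

Each term here is absolutely integrable. Indeed, $h_2/f$ is a polynomial of degree at most $p-1$ divided by $P_\tau$, so it is bounded, and hence so is $h_1/f$. Because $h_i(t)=0$, for some constant $C$ we have
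\[
|h_i(u)/f(u)|\le C\min\{|u-t|,1\},\qquad|Kf|\le Cw,\qquad|Kh_i|\le Cw\min\{x+y,1\}.
\]
So each term is bounded by a multiple of (\ref{eq:dom}). Since $uf'/f$ is bounded and $g(b)=O(b^{1/2})$, the same holds for $g(a)g(b)\{h_1(b)/f(b)\}L_bf$ and $g(a)g(b)\{h_2(a)/f(a)\}L_af$. We may therefore integrate in either order below.

\emph{Step 3: the signs.} From (\ref{eq:rho}),
\begin{align*}
g(b)\Big\{L_bh_1-\frac{h_1(b)}{2f(b)}L_bf\Big\}&=\partial_b\{yw\,g(b)h_1(b)\},\\
g(a)\Big\{L_ah_2-\frac{h_2(a)}{2f(a)}L_af\Big\}&=\partial_a\{xw\,g(a)h_2(a)\}.
\end{align*}
The first integrates to zero over $0<b<t$, since $h_1$ is bounded there and $g(0)=0$. The second integrates to zero over $a>t$, since $gh_2$ is bounded there. Together with (\ref{eq:Kh}) and the definition of $Kf$, this gives
\begin{align*}
2\Delta_1&=\iint g(a)g(b)\Big[\frac{h_1(a)}{f(a)}\,Kf+\frac{h_1(b)}{f(b)}\,(L_af_--L_bf_-)\Big]\dd b\dd a,\\
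2\Delta_2&=\iint g(a)g(b)\Big[\frac{h_2(b)}{f(b)}\,Kf-\frac{h_2(a)}{f(a)}\,(L_af_+-L_bf_+)\Big]\dd b\dd a .
\end{align*}

Recall that $h_i(a)\ge0\ge h_i(b)$. In $\Delta_1$, the first term has a nonpositive integral by (\ref{eq:sb}). The second is nonpositive by (\ref{eq:convex}), as $f_-$ is convex. Under b), $\Delta_2=0$. Under a), the first term of $\Delta_2$ has a nonpositive integral by (\ref{eq:sa}). The second is nonpositive by (\ref{eq:convex}), as $P_\tau^{(p+1)}\ge0$ makes $f_+$ convex.

At least one of the analytic functions $h_1,h_2$ is nonzero almost everywhere, and the inequalities (\ref{eq:sb}) and (\ref{eq:sa}) are strict. Hence $\Delta_1+\Delta_2<0$ for every $\tau\in(0,1)$, and $J_p(P_1;t)<J_p(P_0;t)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Amelunxen et~al.(2014)]{almt}
\textsc{Amelunxen, D., Lotz, M., McCoy, M. B. \& Tropp, J. A.} (2014). Living on the edge: phase transitions in convex programs with random data. \textit{Information and Inference} \textbf{3}, 224--294.

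\bibitem[Bailly et~al.(2026a)]{bailly1}
\textsc{Bailly, G., Gaunt, R. E., Ouimet, F., Richards, D. \& von Sachs, R.} (2026a). Stein's method for the Wishart distribution. arXiv:2606.04859.

\bibitem[Bailly et~al.(2026b)]{bailly2}
\textsc{Bailly, G., Rapin, F., Swan, Y. \& von Sachs, R.} (2026b). Explicit Gamma-Stein bounds for Satterthwaite's approximation. arXiv:2609.17880.

\bibitem[Berger \& Boos(1994)]{berger}
\textsc{Berger, R. L. \& Boos, D. D.} (1994). P values maximized over a confidence set for the nuisance parameter. \textit{Journal of the American Statistical Association} \textbf{89}, 1012--1016.

\bibitem[Craig(1991)]{craig}
\textsc{Craig, J. W.} (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In \textit{Proceedings of IEEE MILCOM '91}, 571--575.

\bibitem[Eaton \& Olshen(1972)]{eaton}
\textsc{Eaton, M. L. \& Olshen, R. A.} (1972). Random quotients and the Behrens--Fisher problem. \textit{The Annals of Mathematical Statistics} \textbf{43}, 1852--1860.

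\bibitem[Gusakova et~al.(2022)]{gsz}
\textsc{Gusakova, A., Spodarev, E. \& Zaporozhets, D.} (2022). Intrinsic volumes of ellipsoids. arXiv:2206.14002.

\bibitem[Harremo\"es \& Tops{\o}e(2001)]{ht}
\textsc{Harremo\"es, P. \& Tops{\o}e, F.} (2001). Inequalities between entropy and index of coincidence derived from information diagrams. \textit{IEEE Transactions on Information Theory} \textbf{47}, 2944--2960.

\bibitem[Hsu(1938)]{hsu}
\textsc{Hsu, P. L.} (1938). Contribution to the theory of ``Student's'' $t$-test as applied to the problem of two samples. \textit{Statistical Research Memoirs} \textbf{2}, 1--24.

\bibitem[Jozsa \& Mitchison(2015)]{jm}
\textsc{Jozsa, R. \& Mitchison, G.} (2015). Symmetric polynomials in information theory: entropy and subentropy. \textit{Journal of Mathematical Physics} \textbf{56}, 062201.

\bibitem[Kiefer \& Vogelsang(2005)]{kv}
\textsc{Kiefer, N. M. \& Vogelsang, T. J.} (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. \textit{Econometric Theory} \textbf{21}, 1130--1164.

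\bibitem[Krishnamoorthy \& Yu(2004)]{ky}
\textsc{Krishnamoorthy, K. \& Yu, J.} (2004). Modified Nel and Van der Merwe test for the multivariate Behrens--Fisher problem. \textit{Statistics \& Probability Letters} \textbf{66}, 161--169.

\bibitem[Marshall et~al.(2011)]{moa}
\textsc{Marshall, A. W., Olkin, I. \& Arnold, B. C.} (2011). \textit{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.

\bibitem[McCoy \& Tropp(2014)]{mccoy}
\textsc{McCoy, M. B. \& Tropp, J. A.} (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \textit{Discrete \& Computational Geometry} \textbf{51}, 926--963.

\bibitem[Mickey \& Brown(1966)]{mickey}
\textsc{Mickey, M. R. \& Brown, M. B.} (1966). Bounds on the distribution functions of the Behrens--Fisher statistic. \textit{The Annals of Mathematical Statistics} \textbf{37}, 639--642.

\bibitem[Moon \& Moser(1962)]{moon}
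\textsc{Moon, J. W. \& Moser, L.} (1962). On a problem of Tur\'an. \textit{Publications of the Mathematical Institute of the Hungarian Academy of Sciences} \textbf{7}, 283--286.

\bibitem[Nel \& Van~der Merwe(1986)]{nel}
\textsc{Nel, D. G. \& Van der Merwe, C. A.} (1986). A solution to the multivariate Behrens--Fisher problem. \textit{Communications in Statistics -- Theory and Methods} \textbf{15}, 3719--3735.

\bibitem[Qiu \& Zhang(2017)]{qiu}
\textsc{Qiu, Y. \& Zhang, L.} (2017). Finite-sample bounds for the multivariate Behrens--Fisher distribution with proportional covariances. arXiv:1712.10099.

\bibitem[Recher et~al.(2010)]{rkg}
\textsc{Recher, C., Kieburg, M. \& Guhr, T.} (2010). Eigenvalue densities of real and complex Wishart correlation matrices. \textit{Physical Review Letters} \textbf{105}, 244101.

\bibitem[Satterthwaite(1946)]{satt}
\textsc{Satterthwaite, F. E.} (1946). An approximate distribution of estimates of variance components. \textit{Biometrics Bulletin} \textbf{2}, 110--114.

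\bibitem[Schneider \& Weil(2008)]{sw}
\textsc{Schneider, R. \& Weil, W.} (2008). \textit{Stochastic and Integral Geometry}. Springer.

\bibitem[Takemura \& Kuriki(1997)]{tk}
\textsc{Takemura, A. \& Kuriki, S.} (1997). Weights of $\bar\chi^2$ distribution for smooth or piecewise smooth cone alternatives. \textit{The Annals of Statistics} \textbf{25}, 2368--2387.

\bibitem[Welch(1947)]{welch}
\textsc{Welch, B. L.} (1947). The generalization of ``Student's'' problem when several different population variances are involved. \textit{Biometrika} \textbf{34}, 28--35.

\bibitem[Yao(1965)]{yao}
\textsc{Yao, Y.} (1965). An approximate degrees of freedom solution to the multivariate Behrens Fisher problem. \textit{Biometrika} \textbf{52}, 139--147.

\end{thebibliography}

\end{document}
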